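# Deep Networks That Tolerate a Constant Fraction of Adversarial Errors at Every Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A vote among many copies of one neuron survives the corruption of a constant fraction of them. For deep networks this fails, because an adversary can attack all copies of a single hidden feature. We show that every ReLU network can nevertheless be compiled into an equivalent one that is correct when a universal constant fraction of the neurons in *every* layer output arbitrary values. The construction rests on an error-correcting code whose entries can be read and written without leaving the code. We obtain three results: 1) an exact compilation for real inputs, with logarithmic overhead in width; 2) a compilation for finite-precision inputs, with polylogarithmic overhead in depth, which also tolerates rounding at all other neurons and makes layerwise spot-checking of inference sound; and 3) for encoded inputs, networks with bounded spectral norms that tolerate Euclidean perturbations of constant relative size at all layers.

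## 1 Introduction

The standard way to protect a neuron is to copy it. The median of the copies is correct whenever fewer than half are corrupted. For independent random faults, this idea extends to computations of any depth (von Neumann, 1956). For worst-case faults it does not. If each of the $w$ neurons in a layer is copied equally often, an adversary can spend its whole budget on one of them, so in general

$$\text{tolerated fraction of errors per layer}\ \lesssim\ 1/w. \tag{1.1}$$

Worst-case errors arise when inference is delegated to an untrusted server. A natural audit samples a few neurons in each layer and checks them up to a rounding tolerance. The server can then perturb every neuron slightly and falsify a small fraction outright. Zamir (2026) showed that the first freedom alone is dangerous: every network has an equivalent one whose output can be steered by tolerated errors. Lim and Yong (2026), who build a sampled layerwise proof system, leave open the effect of tolerated errors on its output.

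We study the converse question. Does every network have an efficient equivalent whose output cannot be changed by a constant fraction of errors in each layer? To our knowledge this was open even for Boolean circuits with encoded inputs. We answer it affirmatively, obtaining

$$\text{tolerated fraction of errors per layer}\ \ge\ \text{a universal constant}. \tag{1.2}$$

Expander codes can *store* data under such errors. The difficulty is to access the data, since the intermediate values of a decoder are themselves exposed to the adversary. We use a code in which a stored value can be isolated by logarithmically many local operations, each of which maps codewords to codewords. This gives three results.

1. **Exact compilation.** In Section 2, we compile any ReLU network of width $w$ into one of width $O(w\log w)$ that returns exactly the same value on every real input, despite the errors in (1.2).

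2. **Small depth overhead and rounding.** In Section 3, we simulate whole layers in parallel. For finite-precision inputs, depth grows by a polylogarithmic factor, and all uncorrupted neurons may make errors of inverse-polynomial size. Section 5 deduces that checking a constant number of neurons per layer is sound.

3. **Euclidean perturbations.** In Section 4, we show that on encoded inputs every circuit is computed by a network with bounded spectral norms and constant all-layer margin.

These are possibility results. The constants are far from practical, and the guarantees apply to the compiled network rather than the original.

### 1.1 Additional Related Work

Zlokapa et al. (2024) study fault-tolerant neural networks under random noise. El Mhamdi and Guerraoui (2017) consider Byzantine neurons with bounded outputs and prove error bounds that can grow exponentially with depth. Wei, Chen and Ma (2022) simulate circuits by networks that round each neuron separately, which gives margins inverse-polynomial in the width. Chilappagari and Vasić (2007) and Chaudhuri and Fiete (2019) use expanders to build robust memories.

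For Boolean circuits, Gál and Szegedy (1995) allow a constant fraction of faults per level. They require correctness only on inputs far from the decision boundary, and give efficient circuits for symmetric functions. Spielman (1996) computes on encoded data under random faults. Anshu, Breuckmann and Nguyen (2024) raise adversarial fault tolerance as a route to probabilistically checkable proofs. The closest general result we know, due to Anshu, Breuckmann, Golowich, Nguyen and Vazirani (2026), tolerates $N^{1-o(1)}$ adversarial errors among $N$ wires per step. We tolerate $\Omega(N)$, with near-linear width for sequential simulation and near-quadratic width for parallel simulation.

Several ingredients are known. We use expander codes and their parallel decoders (Sipser and Spielman, 1996; Zémor, 2001), on a graph of zig-zag type (Reingold, Vadhan and Wigderson, 2002; Alon, Lubotzky and Wigderson, 2001). Expander codes on exponentially large abelian lifts appear in Panteleev and Kalachev (2022). Grassl and Roetteler (2013) combine code automorphisms with coordinatewise addition to implement logical gates.

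### 1.2 Notation

A network consists of layers $f_\ell(h)=\mathrm{ReLU}(W_\ell h+v_\ell)$, except that the last layer is affine. We write $\mathbf 1$ for the all-ones vector and $\otimes$ for the outer product. Constants in asymptotic notation are universal, and $w\ge2$ throughout.

Let $G=\{0,1\}^m$ with addition modulo 2, and let $\chi_a(g)=(-1)^{\langle a,g\rangle}$. For an array indexed by pairs $(e,g)$ with $g\in G$, the operator $T_i$ permutes its entries by flipping the $i$-th bit of $g$. The repetition code $\mathcal R$ consists of the constant arrays. The code $\mathcal C\otimes\mathcal C'$ consists of matrices with columns in $\mathcal C$ and rows in $\mathcal C'$.

## 2 Warmup: Exact Compilation and its Guarantees

We first specify what the adversary may do.

**Definition 2.1 (Trace).** A $(\gamma,\tau)$-*trace* on input $x$ is a sequence of real vectors $h_0=x,h_1,h_2,\dots$, one per layer, such that for every $\ell\ge1$,
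$$|h_{\ell,i}-f_\ell(h_{\ell-1})_i|\le\tau$$
for all but a $\gamma$ fraction of the indices $i$. The exceptional neurons are *faulty*.

The locations and values of the faults may depend on the input, the weights, and one another. Since the last layer is also exposed, the answer is carried by a population of output neurons.

**Theorem 2.2.** There is a universal $\gamma>0$ with the following property. Let $F:\mathbb R^n\to\mathbb R$ be a ReLU network of width at most $w$, with $n\le w$ and with $P$ neurons and nonzero weights in total. There is a ReLU network of depth $O(P\log w)$, with $\Theta(w\log w)$ neurons in each layer, such that in every $(\gamma,0)$-trace on every $x\in\mathbb R^n$, at least $9/10$ of the output neurons equal $F(x)$.

The width is optimal up to the logarithm, since a function that depends on all directions of $\mathbb R^w$ needs $w$ neurons in its first layer. The proof uses the following code, constructed in Appendix A.

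**Lemma 2.3 (Addressable code).** There is a universal odd prime $p$ such that, for every $m\ge1$, the following can be constructed in time $2^{O(m)}$: a set $E$ of size $\Theta(m)$, a subset $I$ of size $|E|/16$, and a code $\mathcal C$ on $E\times G$ defined by homogeneous integer linear equations. They have two properties.

1. The code is invariant under every $T_i$.
2. For every $a\in G$ there is an integer codeword $b_a(e,g)=c_a(e)\chi_a(g)$, also computable in this time. Its entries have magnitude $2^{O(m)}$, and $c_a(e)\equiv1\pmod p$ for $e\in I$.

The equations can be read over $\mathbb R$ or modulo any power of $p$. Put $N=|E|2^m$, and encode a memory $(x_a)_{a\in G}$ as
$$\mathrm{Enc}(x)=\sum_a x_ab_a.$$

A *local program* acts on a constant number of equally long registers. In one step, each symbol is replaced by a function of $O(1)$ symbols, and each symbol is used $O(1)$ times. Over $\mathbb R$, these functions are affine maps or ReLUs. The next lemma says that a local program can be protected if it never leaves the code.

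**Lemma 2.4 (Simplified version of Lemma B.2).** Suppose that, after every step of a local program, each register holds a codeword of $\mathcal C$ or $\mathcal R$, with the choice of code fixed in advance. Then for every small enough constant $\beta>0$, there is a constant $\gamma>0$ such that each step can be implemented by $O(1)$ layers of width $\Theta(N)$ with the following guarantee. In a $(\gamma,0)$-trace, if at most a $\beta$ fraction of each register is wrong initially, the same holds after every step.

It remains to read and write by local programs. Since $T_ib_a=(-1)^{a_i}b_a$, we have

$$\prod_{i=1}^m\frac{1+(-1)^{a_i}T_i}{2}\ \mathrm{Enc}(x)=x_ab_a. \tag{2.1}$$

Each factor is a local step and preserves $\mathcal C$. The result is a known vector, nonzero on $I\times G$, multiplied by $x_a$. Rescaling these coordinates and copying each 16 times gives $x_a\mathbf 1$. To write, we multiply a register $z\mathbf 1$ coordinatewise by $b_a$ and add it to the memory. This adds $z$ to cell $a$. Theorem 2.2 follows by evaluating $F$ one weight at a time, as detailed in Appendix B.3.

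## 3 Guarantees with Small Depth Overhead

The construction above is sequential and assumes exact arithmetic. We now remove both restrictions for finite-precision inputs. By a *circuit* we mean a layered Boolean circuit with fan-in and fan-out at most 2. Its width counts the input layer.

**Theorem 3.1.** There are universal $\gamma,C>0$ with the following property. Given a circuit of width $w$ and depth $D\ge1$ computing $f:\{0,1\}^n\to\{0,1\}$, one can construct in polynomial time a ReLU network such that:

1. It has depth $O(D\log^2w)$ and $\Theta(w^2\log^2w)$ neurons in each layer.
2. Its error-free activations lie in $[0,1]$, its weights have magnitude at most $w^C$, and every neuron after the first layer has $O(1)$ inputs.
3. In every $(\gamma,w^{-C})$-trace on every $x\in\{0,1\}^n$, at least $9/10$ of the output neurons are within $0.4$ of $f(x)$.

The network receives $x$ itself, without any encoding, and only its first layer reads $x$.

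**Corollary 3.2.** Consider a binary ReLU classifier of depth $L$ whose weights and inputs are fixed-point numbers, with total description length $s$. On the bits of its input, it has an equivalent network of width $\mathrm{poly}(s)$ and depth $O(L\log^3s)$ that is correct, in the sense of Theorem 3.1, in every $(\gamma,1/\mathrm{poly}(s))$-trace.

To prove Theorem 3.1, we work over $\mathbb F_p$ and store a vector $x$ as the matrix $\mathrm{Enc}(x)\otimes\mathbf 1$. One operation then provides both multiplication and data movement.

**Lemma 3.3 (Shifted product).** Fix $u\in G$. A local program of $O(m)$ steps takes registers storing $x,x'\in\mathbb F_p^G$ to a register storing $z$, where $z_a=x_ax'_{a+u}$. After every step, each register lies in $\mathcal C\otimes\mathcal C$ or $\mathcal C\otimes\mathcal R$.

*Proof.* Multiply the first register entrywise by the transpose of the second. This gives $\sum_{a,a'}x_ax'_{a'}\,b_a\otimes b_{a'}$. For $i=1,\dots,m$, apply $\frac12(1+(-1)^{u_i}T_i\otimes T_i)$. These steps preserve $\mathcal C\otimes\mathcal C$ and retain exactly the terms with $a'=a+u$, leaving
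$$Z=\sum_a z_a\,b_a\otimes b_{a+u}.$$
For $e'\in I$ we have $c_{a+u}(e')=1$ in $\mathbb F_p$. Hence
$$Z\big((e,g+g'),(e',g')\big)=\sum_a z_ac_a(e)\chi_a(g+g')\chi_{a+u}(g')=\chi_u(g')\,\mathrm{Enc}(z)(e,g).$$
So every column indexed by $I\times G$ equals $\mathrm{Enc}(z)$ up to a known sign and permutation. Undo these and copy each such column 16 times. $\square$

A layer of the circuit takes $O(m)$ shifted products. To encode the input, the first layer computes $\mathrm{Enc}(x)$ over the integers. We then reduce it modulo $p^k,p^{k-1},\dots,p$, correcting errors after each reduction. Appendix C gives the full proof.

The tolerance in Theorem 3.1 cannot be made constant.

**Proposition 3.4.** Suppose that a network has first-layer activations in $[0,1]$ on $\{0,1\}^n$ and computes parity correctly in every $(\gamma,\tau)$-trace. Then $\tau<1/(\gamma\sqrt n)$.

## 4 Guarantees for Euclidean Perturbations

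The obstruction in Proposition 3.4 is that neighboring inputs have similar first-layer representations. It disappears when the input is encoded. Consider the perturbed evaluation

$$h_\ell=f_\ell(h_{\ell-1})+\delta_\ell\|h_{\ell-1}\|_2. \tag{4.1}$$

The *all-layer margin* of Wei and Ma (2020) is the smallest value of $(\sum_\ell\|\delta_\ell\|_2^2)^{1/2}$ that causes a misclassification.

**Theorem 4.1.** There is a universal $\gamma>0$ with the following property. For every circuit $f$ as in Theorem 3.1, there are an input encoding $\phi$ and a scalar-valued ReLU network of width $O(w^2\log^2w)$ and depth $O(D\log^2w)$ such that:

1. The encoding depends only on $n$ and $w$ and is computable in polynomial time.
2. All weight matrices have spectral norm $O(1)$, and all bias vectors have norm $O(\|\phi(x)\|_2)$.
3. If $h_0=\phi(x)$ and $\|\delta_\ell\|_2\le\gamma$ for every $\ell$, then the output of (4.1) is positive when $f(x)=1$ and negative when $f(x)=0$.

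In particular, the all-layer margin is at least $\gamma$ on every encoded input.

Some encoding is necessary. With a bounded first layer, constant margin forces differently labeled inputs to be at constant relative distance. The proof is in Appendix D.

**Comparison to existing guarantees.** Rounding each neuron separately already handles errors that are small in every coordinate. A Euclidean perturbation can concentrate on one neuron, so that method gives relative tolerance of order $w^{-1/2}$ when about $w$ neurons are active. Theorem 4.1 has no dependence on width or depth, and it grants the adversary a fresh budget at each layer. Replacing its constant-size subnetworks by Boolean gates gives (1.2) for bounded-fan-in circuits with encoded inputs.

## 5 Application to Verifying Inference

Suppose that a server commits to all activations of the network in Corollary 3.2, and that the verifier knows the network and the input. The verifier checks $q$ random neurons in each layer against their claimed inputs, with the tolerance $\tau$ of that corollary. If all checks pass, it rounds $q$ random output neurons and returns their majority.

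**Corollary 5.1.** For $0<\delta<1/2$, some $q=O(\log(1/\delta))$ gives the following guarantees. Every $(0,\tau)$-trace is accepted. For every committed array, the probability of accepting and returning the wrong label is at most $\delta$. The verifier reads $O(L\log^3s\,\log(1/\delta))$ activations.

*Proof.* A $(0,\tau)$-trace passes every check. If the array is not a $(\gamma,\tau)$-trace, some layer passes with probability at most $(1-\gamma)^q$. Otherwise, $9/10$ of the outputs round correctly, and the majority is wrong with probability $e^{-\Omega(q)}$. Each check reads $O(1)$ activations. $\square$

General proof systems with few queries are classical (Babai et al., 1991). Here the proof is simply the list of activations from an approximate forward pass.

## 6 Conclusion

Tolerating a constant fraction of worst-case errors at every layer costs only polynomial overhead and does not restrict which functions a network can compute. Two questions remain. Can near-linear width and polylogarithmic depth overhead be achieved together? And can the encoding in Theorem 4.1 be dropped for classifiers that already have a large input margin?

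## A Construction of the Addressable Code

### A.1 The graph

Fix $\epsilon=1/128$, and let $J$ denote the averaging matrix. We use two standard objects, both constructible in polynomial time.

- A sequence $\sigma_1,\dots,\sigma_\nu\in G$, with $m\le\nu=O(m)$, such that $|\frac1\nu\sum_k\chi_a(\sigma_k)|\le\epsilon/3$ for all $a\ne0$ (Naor and Naor, 1993).
- A $d$-regular multigraph on $[\nu]$ whose normalized adjacency matrix $B$ satisfies $\|B-J\|_{\mathrm{op}}\le\epsilon/3$. Here $d$ is a universal multiple of 8. A fixed power of a constant-degree expander, with edges duplicated, has this property.

Let $E$ be the set of length-two walks $e=(i\to k\to j)$, counted with multiplicity, and put $\sigma_e=\sigma_k$. The *base graph* is bipartite, with an edge $e$ from left vertex $i$ to right vertex $j$. The *lifted graph* has an edge $(e,g)$ from $(i,g)$ to $(j,g+\sigma_e)$ for every $g\in G$. Both are regular of degree $\Delta=d^2$.

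**Claim A.1.** The normalized biadjacency matrices of both graphs are within $\epsilon$ of $J$ in operator norm.

*Proof.* In the basis of characters of $G$, the lifted matrix is block diagonal with blocks $BD_aB$, where $D_a=\mathrm{diag}(\chi_a(\sigma_k))$. The block $a=0$ is $B^2$, which is also the base matrix, and $\|B^2-J\|_{\mathrm{op}}\le\epsilon$. For $a\ne0$,
$$BD_aB=JD_aJ+(B-J)D_aB+JD_a(B-J),$$
and each term has norm at most $\epsilon/3$. $\square$

### A.2 Proof of Lemma 2.3

Put $r=\Delta/16$ and fix a prime $p>\Delta$. Decompose the base graph into perfect matchings, and let $I$ be the union of $r$ of them. Order the edges at each base vertex. Let $V$ be the $r\times\Delta$ Vandermonde matrix with nodes $1,\dots,\Delta$.

Given multipliers $\omega_e\in\{1,\dots,p-1\}$, define $\mathcal C$ by the equations
$$V\,\big(y(e,g)\big)_{e\ni i}=0,\qquad V\,\big(\omega_e\,y(e,g+\sigma_e)\big)_{e\ni j}=0,$$
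one system for each left vertex $(i,g)$ and each right vertex $(j,g)$. Translations of $G$ permute these equations, which proves property 1. Any $r$ columns of a local system have determinant prime to $p$.

The array $c(e)\chi_a(g)$ is a codeword exactly when $H_ac=0$, where $H_a$ collects the $2r\nu$ equations
$$V\,(c(e))_{e\ni i}=0,\qquad V\,(\omega_e\chi_a(\sigma_e)c(e))_{e\ni j}=0.$$

**Claim A.2.** For some choice of $\omega$, every $H_a$ has full row rank modulo $p$ after the columns in $I$ are deleted.

*Proof.* A nontrivial row dependency assigns a polynomial over $\mathbb F_p$ of degree less than $r$ to each base vertex, not all zero. Their values $u(e)$ and $v(e)$ at the two ends of an edge satisfy
$$u(e)+\omega_e\chi_a(\sigma_e)v(e)=0\qquad(e\notin I). \tag{A.1}$$

Call a vertex *active* if its polynomial is nonzero. An active vertex has nonzero values on at least $\Delta-2r=7\Delta/8$ edges outside $I$. By (A.1), these edges have nonzero values at both ends.

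Let $\theta>0$ be the larger of the fractions of active vertices on the two sides. By Claim A.1, at most a $\theta^2+\epsilon\theta$ fraction of all edges join active vertices. Thus $\frac78\theta\le\theta^2+\epsilon\theta$, so $\theta\ge6/7$. Consequently, at least $\frac34\Delta\nu$ edges outside $I$ have $v(e)\ne0$. On each of them, (A.1) determines $\omega_e$.

Choose the $\omega_e$ independently and uniformly. A union bound over $a$ and over assignments with this many nonzero edges bounds the failure probability by
$$2^m\,p^{\Delta\nu/8}\,(p-1)^{-3\Delta\nu/4}\le2^m(p-1)^{-\Delta\nu/2}<1.\qquad\square$$

There are $2^{O(m)}$ choices of $\omega$, so exhaustive search finds a good one. For each $a$, choose $2r\nu$ columns outside $I$ whose determinant $\kappa$ is prime to $p$. Solve $H_ac=0$ over $\mathbb Q$ on these columns, with $c=1$ on $I$ and $c=0$ on the remaining columns. Set $c_a=\kappa'\kappa c$, where $\kappa'\in\{1,\dots,p-1\}$ inverts $\kappa$ modulo $p$.

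By Cramer's rule, $c_a$ is integral, and it is congruent to 1 on $I$. Each of the $O(m)$ rows of $H_a$ has $O(1)$ nonzero entries of bounded size. Hadamard's inequality therefore bounds the entries of $c_a$ by $2^{O(m)}$. This proves property 2. $\square$

## B Error Correction and Missing Proofs for Section 2

### B.1 Gates and decoders

Each symbol has an *intended value*, its value in the error-free run. Residues are represented by least nonnegative integers, and signed numbers by differences of two neurons. A symbol is *good* if it is close to its intended value in the sense below, and *bad* otherwise. A bad symbol can be any real number.

A *gate* is a constant-size ReLU network whose output is good whenever all its inputs are good and none of its neurons is faulty. We use three types of symbols.

**Real symbols.** Here $\tau=0$, and good means exact. Affine maps and ReLUs are gates.

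**Symbols in $\mathbb F_p$.** Good means within $1/3$. Any function $\psi$ of $O(1)$ symbols is computed by
$$u\mapsto\sum_v\psi(v)\,\mathrm{ReLU}\Big(1-3\sum_k\mathrm{ReLU}\big(|u_k-v_k|-\tfrac13\big)\Big),$$
where $v$ ranges over tuples of residues. This expression is exact on good inputs and has bounded weights. Its output error in the absence of faults is thus $O(\tau)$, so it is a gate for small constant $\tau$.

**Symbols modulo $p^j$.** These are used only to encode the input. Good means within a threshold $\eta$ that increases from gate to gate. A gate forms an integer combination $z$ with bounded coefficients, where $|z|<Kp^j$ for a constant integer $K$, and reduces it by
$$z\bmod p^j=z+Kp^j-p^j\sum_{|i|<K}\vartheta(z-ip^j+1).$$
Here $\vartheta(u)=\mathrm{ReLU}(1-\mathrm{ReLU}(2-3u))$ equals 0 for $u\le1/3$ and 1 for $u\ge2/3$. As long as $\eta$ and $\tau$ are below a small constant, the output error is therefore at most
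$$O(\eta+p^j\tau). \tag{B.1}$$

**Vertex decoders.** We also need a subnetwork that tolerates bad inputs. Put $t=r/2=\Delta/32$, and consider the $\Delta$ symbols $y$ at one vertex of the lifted graph. Suppose their intended values satisfy the local equations.

For $|S|=2t$, let $L_Sy$ be the word obtained by discarding the symbols in $S$ and solving the local equations for them. Each coordinate of $L_Sy$ is computed by a gate that reads only symbols outside $S$. The decoder outputs
$$\widehat y_i=\max_{|A|=t}\ \min_{S\supseteq A,\ |S|=2t}\ (L_Sy)_i. \tag{B.2}$$

Suppose that the set $Z$ of bad inputs has size at most $t$. Every $S\supseteq Z$ gives the intended value, up to the error of its gate. For $A\supseteq Z$, all terms of the minimum are of this kind. For every other $A$, at least one term is. Hence (B.2) gives the intended value up to the same error. Maxima and minima are computed exactly by ReLUs, so implementing (B.2) adds only $O(\tau)$ error, however large the bad inputs are.

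For $\mathcal R$ we use the same graph and decoder, with $(L_Sy)_i$ equal to the first symbol outside $S$.

Modulo $p^j$, our gates cannot divide. There are only finitely many matrices $L_S$, and their denominators are prime to $p$. Choose a constant $Q\equiv1\pmod p$ that clears all of them, and use $QL_S$. A round of decoding then multiplies the intended codeword by $Q$, which leaves it unchanged modulo $p$.

### B.2 Protecting a local program

**Lemma B.1.** There is a constant $\alpha>0$ with the following property. For every constant $\rho>0$ and each of the codes $\mathcal C$, $\mathcal R$ and their pairwise tensor products, $O(1)$ fault-free rounds of vertex decoders reduce the fraction of bad symbols in a codeword from at most $\alpha$ to at most $\rho$.

*Proof.* First consider $\mathcal C$ or $\mathcal R$. Put $\lambda=1/32$ and $\alpha_0=\lambda^2/2$. Decode alternately at all left vertices and at all right vertices. Call a vertex *overloaded* if more than $\lambda\Delta=t$ of its inputs are bad. After a round, every bad symbol is incident to an overloaded vertex of that round.

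If the initial bad fraction is at most $\alpha_0$, then at most a $\lambda/2$ fraction of vertices are overloaded in the first round. Suppose the overloaded set in some round has density $\theta\le\lambda/2$. For each vertex on the other side, consider the fraction of its edges that lead to this set. By Claim A.1, these fractions have mean squared deviation from $\theta$ at most $\epsilon^2\theta$. By Markov's inequality, the next overloaded set has density at most
$$\frac{\epsilon^2\theta}{(\lambda/2)^2}=\frac\theta4.$$
Thus $O(\log(1/\rho))$ rounds suffice.

For a tensor product, take $\alpha=\alpha_0^2/2$. At most an $\alpha_0/2$ fraction of columns have bad fraction above $\alpha_0$. Correct all columns with target $\rho'$, which succeeds on the other columns. At most a $2\rho'/\alpha_0$ fraction of rows now have bad fraction above $\alpha_0$. Correcting the rows leaves a bad fraction of at most $2\rho'/\alpha_0+\rho'$, which is at most $\rho$ for small $\rho'$. $\square$

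**Lemma B.2.** Consider a local program made of gates, on registers of length $U\in\{N,N^2\}$. Suppose that after each step, each intended register lies in a prescribed code from Lemma B.1. For every small enough constant $\beta>0$, there is a constant $\gamma>0$ such that each step has an implementation with the following properties.

1. It has $O(1)$ layers, each with $\Theta(U)$ neurons of bounded fan-in and fan-out.
2. In a $(\gamma,\tau)$-trace, with $\tau$ as required by the symbol type, it preserves the condition that at most a $\beta$ fraction of each register is bad.

*Proof.* Implement the step by its gates, followed by the correctors of Lemma B.1 with $\rho=\beta/2$. Equalize depths with identity gates.

Suppose first that there are no faults. By locality, the gates leave a bad fraction of at most $K\beta$ in each register, where $K$ does not depend on $\beta$. If $K\beta\le\alpha$, the correctors reduce this to $\beta/2$.

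Now allow faults. Compare the trace with the run that has the same inputs to the step and the same errors at nonfaulty neurons, but no errors at faulty ones. The two runs agree except at faulty neurons and their descendants. The step contains $O(\gamma U)$ faulty neurons, and each has $O(1)$ descendants within the step. For small $\gamma$, they affect at most $\beta U/2$ output symbols. $\square$

Lemma 2.4 is the case of real symbols.

### B.3 Proof of Theorem 2.2

Choose $m$ with $2w\le2^m<4w$, and use the two halves of the memory for alternate layers of $F$. There are three registers: the memory and a scratch register, both in $\mathcal C$, and an accumulator in $\mathcal R$.

The first layer computes the linear function $\mathrm{Enc}(x)$, with $x$ padded by zeros, and sets the other registers to zero. Its faults spoil an $O(\gamma)$ fraction of the symbols.

To evaluate a neuron of $F$, set the accumulator to its bias. For each incoming weight, copy the memory to scratch, read the relevant cell by (2.1), and add the weighted value to the accumulator. For a hidden neuron, apply ReLU coordinatewise. Then read and subtract the old content of its destination cell, and add the accumulator to that cell. For the output neuron, return the accumulator.

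This is a local program of $O(Pm)$ steps that satisfies the hypothesis of Lemma B.2. Taking $\beta\le1/20$ and $\gamma$ small proves the theorem. $\square$

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

Choose $m$ with $w\le2^m<2w$, and pad all vectors with zeros. Registers have $N^2$ symbols.

**Encoding the input.** Choose $k=O(m)$ with $p^k>\sum_a\|b_a\|_\infty$. The first layer computes $(\mathrm{Enc}(x)+p^k\mathbf 1)\otimes\mathbf 1$, whose entries are integers in $[0,2p^k)$.

For $j=k,k-1,\dots,1$, reduce every symbol modulo $p^j$. The input to this step is $O(p^j)$, so the reduction is a gate. The intended result lies in $\mathcal C\otimes\mathcal R$ modulo $p^j$, so Lemma B.2 protects the step.

By (B.1), each protected step changes the error threshold from $\eta$ to $O(\eta+p^k\tau)$. All thresholds are therefore at most $2^{O(m)}\tau$. Taking $\tau$ to be a sufficiently small inverse polynomial in $w$ keeps them below the required constant. Since $Q\equiv1\pmod p$, the final intended register is $\mathrm{Enc}(x)\otimes\mathbf 1$ over $\mathbb F_p$.

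**Simulating a layer.** Loading a fixed vector and adding two registers are local steps. We use the theorem of Beneš (1965): every permutation of $\{0,1\}^m$ is an efficiently computable product of $2m-1$ stages, each of which swaps some of the pairs that differ in one specified bit.

Let $u$ be the corresponding unit vector and $\mu$ the indicator of the swapped addresses. A stage is the map
$$x_a\mapsto(1-\mu_a)x_a+\mu_ax_{a+u}.$$
It takes two applications of Lemma 3.3. Hence any permutation takes $O(m^2)$ steps.

Because fan-out is at most 2, the vector $y$ of first operands of a circuit layer is a sum of two permuted copies of the current vector, each multiplied entrywise by a fixed mask. The same holds for the vector $y'$ of second operands. Every function of two bits is a linear combination of $1,y_a,y'_a,y_ay'_a$ over $\mathbb F_p$. So $O(1)$ further entrywise products finish the layer. In total it takes $O(m^2)$ steps and $O(1)$ registers.

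**Reading the answer.** Apply (2.1) to every column, with $a$ the address of the output. Rescaling and copying gives the constant array $f(x)$. Lemma B.2, with $\beta\le1/20$, protects the whole program, and a final affine layer outputs this array.

All error-free activations are at most some $H=w^{O(1)}$. Divide the hidden activations by $H$, using homogeneity of ReLU, and restore the scale in the last layer. A $(\gamma,\tau/H)$-trace of the rescaled network gives a $(\gamma,\tau)$-trace of the original. The three stated properties follow. $\square$

### C.2 Proof of Corollary 3.2

All exact activations are fixed-point numbers with $\mathrm{poly}(s)$ bits. Multiplication, iterated addition and sign tests have polynomial-size formulas of logarithmic depth. Each network layer is therefore a circuit of depth $O(\log s)$, including the binary trees that copy its inputs. Apply Theorem 3.1 with $w=\mathrm{poly}(s)$ and $D=O(L\log s)$. $\square$

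### C.3 Proof of Proposition 3.4

Let $h$ be a first-layer neuron, let $x$ be uniform, and let $x^i$ denote $x$ with bit $i$ flipped. The function $h$ is monotone, increasing or decreasing, in each coordinate. Therefore
$$\mathbb E|h(x)-h(x^i)|=2|\widehat h(i)|,\qquad\text{where }\widehat h(i)=\mathbb E[h(x)(-1)^{x_i}].$$
Since $\sum_i\widehat h(i)^2\le\mathrm{Var}(h)\le1/4$, the average of the left side over $i$ is at most $n^{-1/2}$.

Hence, for some $x$ and $i$, the first-layer neurons change by at most $n^{-1/2}$ on average. At most a $\gamma$ fraction change by more than $1/(\gamma\sqrt n)$. If $\tau\ge1/(\gamma\sqrt n)$, the error-free activations on $x^i$ form a $(\gamma,\tau)$-trace on $x$, and this trace returns the wrong parity. $\square$

## D Proof of Theorem 4.1

Put $U=N^2$. Let $\phi(x)$ be the array $\mathrm{Enc}(x)\otimes\mathbf 1$ over $\mathbb F_p$, with 1 added to each integer representative. Then $\sqrt U\le\|\phi(x)\|_2\le p\sqrt U$.

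The network subtracts this offset and runs the program of Appendix C.1 without its input stage or rescaling. It uses only symbols in $\mathbb F_p$. For any small enough constant $\beta$, Lemma B.2 therefore applies with constants $\gamma_0,\tau_0>0$.

End every step with the two-layer clipping map $u\mapsto\mathrm{ReLU}(p-\mathrm{ReLU}(p-u))$. Good decoder outputs have error $O(\tau_0)$, so the proof of Lemma B.2 is unaffected. Weights, biases, fan-in and fan-out are all bounded. Thus spectral norms are $O(1)$, and bias vectors have norm $O(\sqrt U)$.

We next bound the perturbed activations. Let $U'=O(U)$ be the total number of symbols, and suppose that a step begins with norm at most $2p\sqrt{U'}$. For $\gamma\le1$, all of its $O(1)$ layers have norm $O(\sqrt U)$. Each additive error in (4.1) then has norm $O(\gamma\sqrt U)$.

If $e,e'$ are the errors in the two clipping layers, coordinate $i$ of the step's output has magnitude at most $p+|e_i|+|e'_i|$. For small $\gamma$, the output again has norm at most $2p\sqrt{U'}$. By induction, these bounds hold throughout the network.

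In each layer, the fraction of errors exceeding $\tau_0$ is now $O(\gamma^2/\tau_0^2)$, which is at most $\gamma_0$ for small $\gamma$. So the run is a $(\gamma_0,\tau_0)$-trace, and all but a $\beta$ fraction of the final register $h$ lies within $1/3$ of $f(x)$.

Let the output neuron compute $U^{-1/2}\sum_i(h_i-\frac12)$. Its weight vector has unit norm. Good symbols contribute at least $(1-\beta)\sqrt U/6$ with the correct sign. By Cauchy–Schwarz, bad symbols contribute at most $\sqrt\beta\,(2p\sqrt{U'}+\sqrt U)$ in magnitude. The last perturbation contributes $O(\gamma\sqrt U)$. Choosing first $\beta$ and then $\gamma$ small enough makes the sign correct. $\square$
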